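# Safely Learning Nearly Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a linear system with $n$ states can be learned safely from trajectories of length one, then $n$ trajectories suffice, and linear programming either finds them or proves that none exist. We determine what becomes of this theorem of Ahmadi, Chaudhry, Sindhwani, and Tu in their nonlinear model, where the dynamics may deviate from a linear map by at most $\gamma$. Our first result is that safe learning becomes undecidable. This happens for every rational $\gamma\in(0,1/2)$, in a fixed dimension, with interval uncertainty and a cube as the safety region. The number of measurements needed has no computable bound. Our second result is an algorithm that learns as much as every safe strategy that tolerates measurement errors of size $2\rho\gamma$, together with nearly matching lower bounds. The number of measurements this takes is unbounded for $\rho\le1$. For larger $\rho$ it is exponential in $n/\rho^2$, up to a logarithmic factor in the exponent, and it becomes nearly linear in $n$ once $\rho$ is of order $\sqrt n$. For large tolerances we give implementations by linear and semidefinite programming.

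## 1. Introduction and Problem Formulation

A safe learner may only run experiments that its earlier experiments have certified. Each measurement reduces the uncertainty about the dynamics, which certifies new initial conditions, which permit new measurements. How far does this process go, and how long does it take?

Ahmadi et al. (2021) answer both questions for linear dynamics. Their algorithm makes at most $n$ measurements and either recovers the system or shows that no safe strategy can. Since physical systems are never exactly linear, they also introduce a model with a bounded nonlinear term. For that model they compute the set of currently safe states, but leave the two questions open. This paper answers them.

The state evolves as $x_{t+1}=f_\star(x_t)$, where

$$f_\star(x)=A_\star x+g_\star(x),\qquad A_\star\in U_0,\qquad \|g_\star(x)\|_\infty\le\gamma\quad\forall x\in S. \tag{1}$$

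The learner is given a full-dimensional polytope $S\subset\mathbb R^n$ (the safety region), a polytope $U_0\subset\mathbb R^{n\times n}$, and $\gamma>0$. This is the nonlinear model of Ahmadi et al. (2021) with growth exponent $d=0$, the case used in their experiments. We write $B_1$ and $B_\infty$ for the unit balls of the $\ell_1$ and $\ell_\infty$ norms.

After the measurements $y_j=f_\star(x_j)$, $j=1,\dots,k$, the matrices *consistent* with the data are

$$U_k:=\{A\in U_0\mid \|Ax_j-y_j\|_\infty\le\gamma,\ j=1,\dots,k\}. \tag{2}$$

The possible successors of a state $x$ that has not been measured are the points of $Ax+\gamma B_\infty$ with $A\in U_k$. For a set of matrices $U$, we therefore define

$$S(U):=\{x\in S\mid Ax+\gamma B_\infty\subseteq S\ \ \forall A\in U\},$$

$$\operatorname{err}(U):=\gamma+\sup_{A\in U,\ x\in S}\|Ax-f_\star(x)\|_\infty .$$

**Definition 1 (One-Step Safe Learning).** *Safe learning to accuracy $\varepsilon$ is possible if there is a finite sequence $x_1,\dots,x_m$ with*

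1. **(Safety)** $x_k\in S(U_{k-1})$ *for* $k=1,\dots,m$,
2. **(Learning)** $\operatorname{err}(U_m)\le\varepsilon$.

For continuous $f_\star$, the number $\operatorname{err}(U_m)$ is the supremum of the uniform distance from $f_\star$ over all maps of the form (1) that fit the data. Definition 1 is then the definition of Ahmadi et al. (2021) for the uniform metric on $S$. All of our negative results use continuous $f_\star$.

Our first contribution is that the property in Definition 1 is undecidable, even when $f_\star$ is linear and is part of the input (Theorem 4). Each set $S(U_k)$ is described by a small linear program, but the limit of these sets can encode an arbitrary computation. For polyhedral $U_0$, the best attainable accuracy cannot even be approximated within a constant factor (Theorem 3).

To recover a positive theory, we compare the learner with strategies that do not depend on perfectly accurate measurements. For $\delta\ge0$, let $U_k^\delta$ be the set (2) with $\gamma+\delta$ in place of $\gamma$. A sequence $x_1,\dots,x_m$ is *$\delta$-tolerant* if $x_k\in S(U^\delta_{k-1})$ for all $k$, and its accuracy is $\operatorname{err}(U_m^\delta)$. Such a sequence may be arbitrarily long and may be chosen with full knowledge of $f_\star$. A learner is *$\delta$-complete* if its measurements are safe and it ends at least as accurate as every $\delta$-tolerant sequence.

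Our second contribution is to find how many measurements completeness takes. Let $L>0$ bound $|A_{ij}-A'_{ij}|$ over $A,A'\in U_0$, and let $R:=\max_{x\in S}\|x\|_1$. Write

$$\delta=2\rho\gamma,\qquad \Lambda\ge\max\{2,\ LR/\gamma\}.$$

Let $N(n,\rho,\Lambda)$ be the least number of measurements with which a safe, possibly randomized learner is $\delta$-complete with probability at least $1/2$ on every instance with these parameters. Theorem 8, Corollary 9, and Theorem 11 give the following bounds. Here $C$ is an absolute constant, and the lower bounds assume $n\ge5$ and $\Lambda\ge25n^2\max\{1,\rho\}$.

| Tolerance | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|
| $\rho\le1$ | $\infty$ | |
| $\rho=1+\nu$, $\ 0<\nu<\frac1{24}$ | $\frac14(24\nu)^{-(n-4)/2}$ | $\big(C\nu^{-1/2}\ln\frac{10}\nu\big)^{n+1}\log_2\Lambda$ |
| $6\le\rho\le\sqrt{6(n+1)}$ | $\frac14e^{(n-3)/(8\rho^2)}$ | $\rho^{92n/\rho^2}\log_2\Lambda$ |
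| $\rho\ge\sqrt{6(n+1)}$ | $(n-1)\frac{\ln(\Lambda/(12\rho n))}{\ln(6\rho)}$ | $2(n+1)\log_2\Lambda$ |

The exponential lower bounds are caused by safety: on the same instances, a learner that ignores safety needs one measurement. Finally, we show that linear programming achieves $\rho=2n$. Semidefinite programming achieves $\rho$ of order $\sqrt n$, up to a logarithmic factor, when $S$ is symmetric and contains $\delta B_\infty$ (Theorem 10).

## 2. Related Work

The closest work is Ahmadi et al. (2021) and its extended version (Ahmadi et al., 2023). The latter gives linear programs for the one-step safe set under bounded disturbances and measurement noise, and also treats longer horizons. To our knowledge, neither a decision procedure nor a bound on the number of measurements was known for model (1). The induction in Lemma 6(a) is a quantitative form of their argument for linear systems.

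Sui et al. (2015) introduced the benchmark of what can be safely reached with measurements of a given accuracy, for Gaussian process models. Berkenkamp et al. (2017) use such models for dynamical systems. The noise in these works is stochastic and can be averaged away, which is impossible in (1). Yang et al. (2026) prove that alternately enlarging the feasible region and shrinking the uncertain model converges, in finitely many iterations when the state and action spaces are finite. Our results show that in model (1) one cannot decide what such an alternation eventually achieves.

Probabilistic automata have been used to prove undecidability for switched linear systems (Blondel and Tsitsiklis, 2000) and for partially observed planning (Madani et al., 2003). The latter work also uses a sink state to introduce discounting, as we do. Our system is a single, fully observed matrix that is applied once per experiment. The automaton is simulated by the learner's uncertainty set.

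Exponential sample complexity under bounded errors is known without safety constraints, in worst-case identification (Dahleh et al., 1993; Poolla and Tikku, 1994) and in learning with misspecified linear models (Szita and Szepesvári, 2011; Du et al., 2020). Lattimore et al. (2020) explain the role of the factor $\sqrt n$. We borrow from this literature the idea of hiding a linear function under the error bound.

Our upper bounds combine determinant potentials from experiment design (Kiefer and Wolfowitz, 1960) with the Chebyshev polynomial technique that Barvinok (2014) used to approximate a fixed convex body. The conic implementations use barycentric spanners (Awerbuch and Kleinberg, 2008) and the rounding scheme of Nemirovski et al. (1999).

## 3. Undecidability of One-Step Safe Learning

Throughout this section the true system is linear, $f_\star(x)=A_\star x$, and all data are rational. The learner must still allow for a nonlinearity of size $\gamma$.

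### 3.1 Reduction via Probabilistic Automata

Let $\Sigma\subset\mathbb R^q$ be the probability simplex. Given matrices $M_1,M_2$ and a word $\omega=a_1\cdots a_k$ over $\{1,2\}$, write $M_\omega:=M_{a_k}\cdots M_{a_1}$. We reduce from the following problem.

**Lemma 2 (Blondel and Canterini, 2003).** *For $q=46$, no algorithm decides, given rational column-stochastic $M_1,M_2\in\mathbb R^{q\times q}$, a rational $\pi\in\Sigma$, a vector $e\in\{0,1\}^q$, and a rational $\theta\in[0,1]$, whether $e^\top M_\omega\pi\ge\theta$ for some word $\omega$.*

We normalize the problem as follows. Fix a rational $\lambda\in(0,1)$ and add one coordinate, so that $q=47$ from now on. Replace $\pi$ by $(\pi,0)$, set $\eta:=(e-\theta\mathbf 1,0)$, and replace $M_a$ by

$$\tfrac\lambda2\operatorname{diag}(M_a,1)+(1-\tfrac\lambda2)\,e_q\mathbf 1^\top,$$

where $e_q$ is the last coordinate vector. Then $\eta^\top M_\omega\pi$ is $(\lambda/2)^{|\omega|}$ times the original value of $e^\top M_\omega\pi-\theta$. Call $\omega$ *accepted* if $\eta^\top M_\omega\pi\ge0$.

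The existence of an accepted word is thus undecidable, even when $\|\eta\|_\infty\le1$ and any two columns of the same $M_a$ are within $\ell_1$ distance $\lambda$. Let

$$\Pi_k:=\operatorname{conv}\{M_\omega\pi\mid |\omega|\le k\}\subseteq\Sigma .$$

**Theorem 3.** *Fix a rational $\gamma\in(0,1/200)$, and let $n=150$ and $S=[-\gamma,1]^n$. No algorithm, given a polytope $U_0$ and $A_\star\in U_0$, distinguishes the case where safe learning to accuracy $200\gamma$ is possible from the case where safe learning to accuracy $1$ is impossible.*

**Proof.** A point $x\in S$ is safe exactly when $0\le Ax\le(1-\gamma)\mathbf 1$ for all consistent $A$. Write the first $3q+1$ coordinates of $x$ as $(t,u_1,u_2,u_3)\in\mathbb R\times(\mathbb R^q)^3$. The other columns of $A$ are zero. Set

$$p:=t\pi+M_1u_1+M_2u_2 .$$

The first $3q+4$ entries of $Ax$ are known. They are $1-\gamma$ times the coordinates of $(t,u_1,u_2,u_3)$ and $1-\gamma$ times $\mathbf 1^\top p$, $\mathbf 1^\top u_3$, and $\eta^\top u_3$. They impose

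$$t,u_1,u_2,u_3\ge0,\qquad \mathbf 1^\top p\le1,\qquad \mathbf 1^\top u_3\le1,\qquad \eta^\top u_3\ge0. \tag{3}$$

The last five entries are

$$(\gamma\mathbf 1+\psi)^\top p,\qquad \psi^\top u_1,\qquad \psi^\top u_2,\qquad \psi^\top u_3,\qquad \beta\,\mathbf 1^\top u_3,$$

with unknown $\psi\in[-\gamma,\gamma]^q$ and $\beta\in[0,\frac12]$. The true values are $\psi=\gamma\mathbf 1$ and $\beta=0$. Note that $\mathbf 1^\top p=t+\mathbf 1^\top u_1+\mathbf 1^\top u_2$. Hence $x\in S$ is safe if and only if (3) holds and $\psi^\top u_a\ge0$ for $a=1,2,3$ and all consistent $\psi$.

Suppose that $\omega$ is accepted. After a measurement with $p\in\Sigma$, every consistent $\psi$ satisfies $|\psi^\top p-\gamma|\le\gamma$, and so $\psi^\top p\ge0$. We say that $p$ is then *certified*. In the measurements below, unspecified coordinates are zero.

Measuring at $t=1$ is safe and certifies $\pi$. If $z$ is certified and $a\in\{1,2\}$, measuring at $u_a=z$ is safe and certifies $M_az$. We can therefore certify $M_\omega\pi$ and then safely measure at $u_3=M_\omega\pi$, which gives $\beta\le\gamma$. On $S$ we have $\|p\|_1\le2q+1$ and $\|u_a\|_1\le q$. The error is thus at most $\gamma+2\gamma(2q+1)=191\gamma$.

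Suppose now that no word is accepted. We claim that after $k$ safe measurements, every $\psi\in[-\gamma,\gamma]^q$ that is nonnegative on $\Pi_k$ is consistent. This is trivial for $k=0$.

If the claim holds for $k$, Farkas' lemma shows that the next safe point has $u_1,u_2,u_3\in\operatorname{cone}\Pi_k$. Each $z\in\{p,u_1,u_2,u_3\}$ then lies in $\operatorname{cone}\Pi_{k+1}$ and has $\mathbf 1^\top z\le1$. If $\psi$ is nonnegative on $\Pi_{k+1}$, we get

$$0\le\psi^\top z\le\gamma\mathbf 1^\top z\le\gamma .$$

So $\psi$ is consistent with the new measurement, and the claim follows.

Since $\eta$ is negative on every $\Pi_k$, condition (3) forces $u_3=0$ at every safe point. The value $\beta=\frac12$ is never excluded, and the error stays above $q/2>1$. ∎

### 3.2 Interval Uncertainty on the Cube

The reduction above ties different rows of $A$ together, and its safe sets may have empty interior. The main result of this section needs neither feature. It uses the setting of the nonlinear experiment in Ahmadi et al. (2021): $S$ is the cube, and $U_0$ is an *interval matrix*, meaning that each entry ranges independently over an interval (possibly a point).

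**Theorem 4.** *There is a dimension $n$ with the following property. For every rational $\gamma\in(0,1/2)$ and $S=[-1,1]^n$, no algorithm decides, given an interval matrix $U_0$ and $A_\star\in U_0$, whether safe learning to accuracy $95\gamma$ is possible.*

The difficulty is that the origin now has room to spare. By moving toward it, a learner can safely make measurements that correspond to no step of the automaton. We show that what it gains is outweighed by the weaker signal in those measurements.

**Proof.** Take $\lambda=\gamma^2/512$. A point $x\in S$ is safe exactly when $\|Ax\|_\infty\le1-\gamma$ for all consistent $A$. In particular, the safe sets are symmetric about the origin. Write the first $3q+3$ coordinates of $x$ as

$$\xi=(s_1,s_2,w,u_1,u_2,u_3)\in\mathbb R^3\times(\mathbb R^q)^3 .$$

The other columns of $A$ are zero. Define

$$\begin{aligned}
F_1&:=\{(1,0,0,\tfrac12z_1,\tfrac12z_2,\ t\pi+M_1z_1+M_2z_2)\mid t,z_1,z_2\ge0,\ t+\mathbf 1^\top z_1+\mathbf 1^\top z_2=1\},\\
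F_2&:=\{(0,1,0,p,p,\tfrac12p)\mid p\in\Sigma\},\\
F_3&:=\{(0,1,\tfrac1{2q},p,p,\tfrac12p)\mid p\in\Sigma,\ \eta^\top p\ge0\},
\end{aligned}$$

and let $P$ be the convex hull of $\pm F_1$, $\pm F_2$, $\pm F_3$, and $\frac1{4q}B_1$.

The set $P$ is a symmetric, full-dimensional, rational polytope inside the cube. We can therefore compute vectors $c_i$ with $P=\{\xi\mid|c_i^\top\xi|\le1-\gamma\ \forall i\}$. We make them known rows of $A$, so that every safe point has $\xi\in P$. Four more entries of $Ax$ are

$$(1-\gamma)s_1+\psi_1^\top u_1,\quad (1-\gamma)s_1+\psi_2^\top u_2,\quad (1-\gamma)s_2+\psi_3^\top u_3,\quad \beta w, \tag{4}$$

with unknown $\psi_1,\psi_2,\psi_3\in[-\gamma,\gamma]^q$ and $\beta\in[-q,q]$. The true values are $\psi_a=-\gamma\mathbf 1$ and $\beta=0$.

The number of vertices of $P$, and hence the number of its facets, is bounded in terms of $q$. After padding with zero rows, $n$ is an absolute constant. Since $U_0$ is an interval matrix, consistency can be checked one row at a time.

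The error equals $\gamma$ plus the largest $\ell_1$ distance between a consistent row and the true row. For the first three rows of (4), this distance is at most $2\gamma q$. For the last row it is $\min\{q,\gamma/\bar w\}$, where $\bar w$ is the largest value of $|w|$ measured so far. As $q>2\gamma q$, the accuracy $(2q+1)\gamma=95\gamma$ is reached exactly when some measurement has $|w|=\frac1{2q}$. We show that this can be done safely if and only if some word is accepted.

["If"] After a measurement with $u_a=p\in\Sigma$, every consistent $\psi_a$ satisfies $\psi_a^\top p\le0$. We say that $p$ is then *certified for row $a$*. By (4), a point of $F_1$ is safe if, for $a=1,2$, the vector $z_a$ is zero or certified for row $a$. A point of $F_2\cup F_3$ is safe if $p$ is certified for row 3.

The point of $F_1$ with $t=1$ certifies $\pi$ for row 3. If $p$ is certified for row 3, a measurement in $F_2$ certifies it for rows 1 and 2. The point of $F_1$ with $z_a=p$ then certifies $M_ap$ for row 3. By following an accepted word, we arrive at a safe point of $F_3$.

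["Only if"] Let $c:=\gamma/16$ and

$$\Psi_k:=\{\varphi\in\mathbb R^q\mid\|\varphi\|_\infty\le\gamma/2,\ \varphi^\top p\le0\ \ \forall p\in\Pi_k\}.$$

*Claim.* After $k$ safe measurements, for every $\varphi\in\Psi_k$, the values $\psi_1=c\varphi$, $\psi_2=c\varphi$, and $\psi_3=\varphi$ are consistent.

This is trivial for $k=0$. Assume it for $k$, and fix $\varphi\in\Psi_{k+1}\subseteq\Psi_k$ and $a\in\{1,2,3\}$. Put $\chi=c\varphi$ if $a\le2$ and $\chi=\varphi$ if $a=3$. We need $|(\chi+\gamma\mathbf 1)^\top u_a|\le\gamma$ at every safe point. By symmetry, it suffices to prove the upper bound.

Write $\xi=\alpha\xi'+(1-\alpha)\xi''$ with $\alpha\in[0,1]$. Here $\xi'\in\operatorname{conv}(F_2\cup F_3)$ if $a\le2$, and $\xi'\in F_1$ if $a=3$. The point $\xi''$ lies in the convex hull of the remaining sets that generate $P$.

The block $u'_a$ of $\xi'$ belongs to $\Sigma$. On each remaining set, the block $u_a$ is nonpositive or has $\ell_1$ norm at most $\frac12$. The entries of $\chi+\gamma\mathbf 1$ lie in $[\frac\gamma2,\frac{3\gamma}2]$, so

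$$(\chi+\gamma\mathbf 1)^\top u_a\le\alpha(\gamma+\chi^\top u'_a)+\tfrac{3\gamma}4(1-\alpha).$$

It is therefore enough to prove

$$\alpha\,\chi^\top u_a'\le\tfrac\gamma4(1-\alpha). \tag{5}$$

We derive (5) from safety. Suppose that, for a consistent value $\psi$, one of the first three rows of (4) equals $1-\gamma+\frac12\psi^\top z$ at $\xi'$. This row is at least $-1$ at $\xi''\in P$ and at most $1-\gamma$ at $\xi$. Hence

$$\alpha\,\psi^\top z\le4(1-\alpha). \tag{6}$$

If $a\le2$, then $u'_a=p$ and $u_3'=\frac12p$ for some $p\in\Sigma$. Applying (6) to row 3 with $\psi=\varphi$ gives $\alpha c\,\varphi^\top p\le4c(1-\alpha)$, which is (5).

If $a=3$, then $u_3'=t\pi+M_1z_1+M_2z_2$ and $\varphi^\top\pi\le0$. For $b=1,2$, let $\varphi_b:=M_b^\top\varphi$. Inequality (5) follows once we show

$$\alpha\,\varphi_b^\top z_b\le\tfrac\gamma8(1-\alpha).$$

This is clear if $\varphi_b\le0$, so suppose that $\varphi_b$ has a positive entry. The vector $\varphi_b$ is nonpositive on $\Pi_k$, because $M_b\Pi_k\subseteq\Pi_{k+1}$. It therefore also has a nonpositive entry. Its entries differ by at most $\lambda\gamma/2$, since the columns of $M_b$ are within distance $\lambda$. Thus $\varphi_b/\lambda\in\Psi_k$. Applying (6) to row $b$ with $\psi=c\varphi_b/\lambda$ gives

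$$\alpha\,\varphi_b^\top z_b\le\tfrac{4\lambda}c(1-\alpha)=\tfrac\gamma8(1-\alpha).$$

This proves the claim.

Finally, suppose that a point with $|w|=\frac1{2q}$ is safe after $k$ measurements. By symmetry we may assume $w>0$. Then $\xi\in F_3$, because $w\le\frac1{4q}$ on the other generating sets. Safety in row 3 and the claim give $\varphi^\top p\le0$ for all $\varphi\in\Psi_k$. By Farkas' lemma, $p\in\Sigma\cap\operatorname{cone}\Pi_k=\Pi_k$. Since $\eta^\top p\ge0$, some word of length at most $k$ is accepted. ∎

**Corollary 5.** *In the setting of Theorem 4, no computable function of the input bounds the number of measurements needed on the instances where safe learning is possible.*

**Proof.** By the last step above, such a function would bound the length of a shortest accepted word, contradicting Lemma 2. ∎

## 4. One-Step Safe Learning with a Tolerance

We now construct $\delta$-complete learners. Call an uncertainty set $U_m$ *$\delta$-saturated* if

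$$\|(A-A_\star)x\|_\infty\le\delta\qquad\forall A\in U_m,\ \forall x\in S(U_m).$$

The following lemma shows that a learner may stop at a saturated set. Part (b) describes the resulting safe set directly in terms of the true system.

**Lemma 6.** *Suppose that $U_m$ is $\delta$-saturated.*

*(a) Let $\tilde x_1,\tilde x_2,\dots$ be a $\delta$-tolerant sequence with uncertainty sets $\tilde U_k^\delta$. Then $\tilde x_k\in S(U_m)$ and $U_m\subseteq\tilde U^\delta_k$ for all $k$. In particular, $\operatorname{err}(U_m)\le\operatorname{err}(\tilde U_k^\delta)$.*

*(b) If some $x^0\in S(U_0)$ satisfies $A_\star x^0+(\gamma+\delta)B_\infty\subset\operatorname{int}S$, then*

$$\{x\in S\mid A_\star x+(\gamma+\delta)B_\infty\subseteq S\}\subseteq S(U_m).$$

**Proof.** (a) We have $U_m\subseteq\tilde U_0^\delta=U_0$. If $U_m\subseteq\tilde U^\delta_{k-1}$, then $\tilde x_k\in S(\tilde U^\delta_{k-1})\subseteq S(U_m)$. Saturation gives $\|A\tilde x_k-f_\star(\tilde x_k)\|_\infty\le\delta+\gamma$ for all $A\in U_m$. Hence $U_m\subseteq\tilde U_k^\delta$.

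(b) Let $x$ belong to the set on the left, and put $x^t:=(1-t)x^0+tx$. Take the largest $t\in[0,1]$ with $x^t\in S(U_m)$. If $t<1$, then $A_\star x^t+(\gamma+\delta)B_\infty$ is a compact subset of $\operatorname{int}S$. By saturation, it contains $Ax^t+\gamma B_\infty$ for every $A\in U_m$. Since $U_m$ is bounded, $t$ can be increased, which is a contradiction. ∎

### 4.1 An Algorithm for Every Tolerance above $2\gamma$

Algorithm 1 measures any safe point that lies well outside the symmetric convex hull of the earlier measurements.

> **Algorithm 1: Safe Learning of a Nearly Linear System**
>
> **Input:** polytopes $S$ and $U_0$, and scalars $\gamma>0$ and $\rho>1$.
> **Output:** a $2\rho\gamma$-saturated uncertainty set.
>
> 1. Set $K_0\leftarrow(2\gamma/L)B_1$ and $k\leftarrow0$.
> 2. If $S(U_k)\subseteq\rho K_k$, return $U_k$.
> 3. Choose $x_{k+1}\in S(U_k)\setminus\rho K_k$ and observe $y_{k+1}\leftarrow f_\star(x_{k+1})$.
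> 4. Set $K_{k+1}\leftarrow\operatorname{conv}(K_k\cup\{\pm x_{k+1}\})$, increase $k$ by one, and go to line 2.

Both sets in line 2 are polytopes, so lines 2 and 3 can be carried out by enumerating vertices. The analysis rests on a geometric lemma. We write $T_\ell$ for the Chebyshev polynomial of degree $\ell$. It satisfies $|T_\ell|\le1$ on $[-1,1]$ and $T_\ell(\cosh t)=\cosh\ell t$.

**Lemma 7.** *Let $\rho>1$, and let $K_0\subseteq\dots\subseteq K_m\subseteq\Lambda K_0$ be origin-symmetric convex bodies in $\mathbb R^n$ with $K_{k+1}\not\subseteq\rho K_k$ for all $k<m$. Let $\ell\ge1$ and $D:=\binom{n+\ell}\ell$. If $T_\ell(\rho)^2\ge6D$, then $m\le2\ell D\log_2\Lambda$.*

**Proof.** Let $v(x)\in\mathbb R^D$ list the monomials of degree at most $\ell$. For a convex body $K$, define

$$\Phi(K):=\max\big\{\det M\mid M\in\operatorname{conv}\{v(x)v(x)^\top\mid x\in K\}\big\}>0 .$$

Rescaling the monomials shows that $\Phi(K_m)\le\Phi(\Lambda K_0)\le\Lambda^{2\ell D}\Phi(K_0)$. It remains to show that $\Phi$ doubles at each step.

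Let $M$ attain $\Phi(K_k)$, and take $z\in K_{k+1}\setminus\rho K_k$. There is a vector $a$ with $|a^\top x|\le1$ on $K_k$ and $a^\top z>\rho$. Write $T_\ell(a^\top x)=b^\top v(x)$. Then $b^\top Mb\le1$, so the Cauchy–Schwarz inequality gives

$$v(z)^\top M^{-1}v(z)\ge(b^\top v(z))^2\ge6D.$$

With $v=v(z)$, the matrix determinant lemma yields

$$\frac{\det\big((1-\frac1D)M+\frac1Dvv^\top\big)}{\det M}=\Big(1-\frac1D\Big)^{D-1}\Big(1-\frac1D+\frac{v^\top M^{-1}v}D\Big)\ge\frac6e>2. \tag{7}$$

The matrix in the numerator is feasible for $\Phi(K_{k+1})$. ∎

**Theorem 8.** *Let $\rho>1$ and $\delta=2\rho\gamma$. Algorithm 1 is safe, returns a $\delta$-saturated set, and is therefore $\delta$-complete. For every $\ell\ge1$ with $T_\ell(\rho)^2\ge6\binom{n+\ell}\ell$, it makes at most $2\ell\binom{n+\ell}\ell\log_2\Lambda$ measurements.*

**Proof.** Safety holds by line 3. Each $K_k$ lies in $\Lambda K_0$, so Lemma 7 bounds the number of measurements. A suitable $\ell$ exists because $T_\ell(\rho)$ grows exponentially in $\ell$. Next,

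$$\|(A-A')z\|_\infty\le2\gamma\qquad\forall A,A'\in U_k,\ \forall z\in K_k. \tag{8}$$

Indeed, this holds on $K_0$ by the choice of $L$ and at $\pm x_j$ by (2), and it extends to the convex hull. At termination $S(U_k)\subseteq\rho K_k$. Taking $A'=A_\star$ in (8) proves saturation, and Lemma 6(a) gives completeness. ∎

**Corollary 9.** *The number of measurements made by Algorithm 1 is at most*

1. $2(n+1)\log_2\Lambda$ *if* $\rho\ge\sqrt{6(n+1)}$,
2. $\rho^{92n/\rho^2}\log_2\Lambda$ *if* $6\le\rho\le\sqrt{6(n+1)}$,
3. $\big(C\nu^{-1/2}\ln(10/\nu)\big)^{n+1}\log_2\Lambda$ *if* $\rho=1+\nu$ *with* $0<\nu\le5$.

**Proof.** For the first bound, take $\ell=1$.

For the second, take $\ell=\lceil34n/\rho^2\rceil\le46n/\rho^2$. Then $D\le(e(1+n/\ell))^\ell\le(\rho^2/6)^\ell$. Since $T_\ell(\rho)\ge\rho^\ell$, Theorem 8 applies, and $2\ell D\le\rho^{2\ell}$.

For the third, write $\rho=\cosh t$, so that $t$ is at least a constant multiple of $\sqrt\nu$. There is an integer $j=O(\nu^{-1/2}\ln(10/\nu))$ with $e^{2jt}\ge24e(1+j)$. For $\ell=jn$, we have $D\le(e(1+j))^n$ and $T_\ell(\rho)^2\ge e^{2jnt}/4\ge6D$. Finally, $2\ell D\le(O(j))^{n+1}$. ∎

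### 4.2 Implementation via Linear and Semidefinite Programming

For large tolerances, vertex enumeration can be replaced by conic optimization. As in Ahmadi et al. (2021), we count conic programs solved exactly. We use their result that, by linear programming duality, $S(U_k)$ is the projection of a polyhedron of size polynomial in $k$ and in the descriptions of $S$ and $U_0$.

**Theorem 10.** *A $2\rho\gamma$-saturated set can be reached safely in each of the following ways.*

*(a) With $\rho=2n$, using at most $n\log_2\Lambda$ measurements and $2n$ linear programs per iteration.*

*(b) With $\rho=7\sqrt{n\ln(8r)}$, if $S=\{x\mid|h_i^\top x|\le1,\ i=1,\dots,r\}$ and $S$ contains $2\rho\gamma B_\infty$. This uses at most $2n\log_2\Lambda$ measurements. Each iteration needs one linear program, one semidefinite program, and on average at most two random roundings.*

**Proof.** (a) Maintain an invertible matrix $Z$ whose columns lie in $K_k$, starting from $(2\gamma/L)I$. Maximize and minimize each coordinate of $Z^{-1}x$ over $S(U_k)$.

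If some $x\in S(U_k)$ has $|(Z^{-1}x)_i|>2$, measure at $x$ and make it column $i$ of $Z$. This more than doubles $|\det Z|$. By Hadamard's inequality, $|\det Z|$ can grow by a factor of at most $\Lambda^n$ in total. If there is no such $x$, then $S(U_k)\subseteq2nK_k$, and (8) gives saturation.

(b) Maintain a positive definite $M\in\operatorname{conv}\{zz^\top\mid z\in K_k\}$, starting from $(2\gamma/L)^2I/n$. Applying (8) and the Cauchy–Schwarz inequality to each row gives

$$\|(A-A')x\|_\infty\le2\gamma\sqrt{x^\top M^{-1}x}\qquad\forall A,A'\in U_k. \tag{9}$$

Find some $\hat A\in U_k$ by linear programming. The set $\hat S:=\{x\in S\mid\hat Ax\in S\}$ contains $S(U_k)$ and has the form $\{x\mid|c_i^\top x|\le1,\ i=1,\dots,2r\}$. Solve

$$\max_{X\succeq0}\ \operatorname{Tr}(M^{-1}X)\quad\text{s.t.}\quad c_i^\top Xc_i\le1,\quad i=1,\dots,2r .$$

If the optimal value is at most $\rho^2$, then $x^\top M^{-1}x\le\rho^2$ on $\hat S$. We stop, and (9) gives saturation.

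Otherwise, let $X$ be optimal, and let $O$ be an orthogonal matrix of eigenvectors of $X^{1/2}M^{-1}X^{1/2}$. Draw $\zeta$ uniformly from $\{\pm1\}^n$ and set

$$x=X^{1/2}O\zeta\big/\sqrt{2\ln(8r)}.$$

Every draw satisfies $x^\top M^{-1}x>24n$. By Hoeffding's inequality, each constraint of $\hat S$ fails with probability at most $1/(4r)$, so $x\in\hat S$ with probability at least $\frac12$. Repeat until this happens, and then shrink $x$ until $x^\top M^{-1}x=6n$.

Now $x\in\frac12\hat S$. By (9), every $A\in U_k$ satisfies

$$Ax+\gamma B_\infty\subseteq\tfrac12S+\gamma(1+2\sqrt{6n})B_\infty\subseteq\tfrac12S+\rho\gamma B_\infty\subseteq S .$$

Thus $x$ is safe. Measure it and replace $M$ by $(1-\frac1n)M+\frac1nxx^\top$. By (7) with $D=n$, the determinant at least doubles. Since $\operatorname{Tr}M\le(2\gamma\Lambda/L)^2$, it can grow by a factor of at most $\Lambda^{2n}$ in total. ∎

### 4.3 Example

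Let $S=[-1,1]^n$, $U_0=[-1,1]^{n\times n}$, and $f_\star=0$. We ask how many measurements it takes to certify all of $S$. In the linear model, $n$ suffice.

For every $\gamma<\frac13$, we can choose $\rho>1$ with $(1+2\rho)\gamma<1$. Lemma 6(b) with $x^0=0$ shows that Algorithm 1 certifies $S$. If $\gamma<1/(1+14\sqrt{n\ln(8n)})$, Theorem 10(b) does so with $O(n\log(n/\gamma))$ measurements.

On the other hand, at least $\frac12e^{\gamma^2n/2}$ measurements are always necessary. A uniformly random row $a\in\{\pm\frac1n\}^n$ is excluded by a given measurement with probability at most $2e^{-\gamma^2n/2}$. If one such row survives, the vertex $na$ of $S$ is not certified, because $a^\top(na)=1>1-\gamma$. In this example, the semidefinite method is therefore within a logarithmic factor of the largest $\gamma$ that polynomially many measurements can handle.

## 5. Lower Bounds for One-Step Safe Learning

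We finish by showing that Algorithm 1 is close to optimal and that its requirement $\rho>1$ cannot be weakened.

**Theorem 11.** *Let $n\ge5$ and $\Lambda\ge25n^2\max\{1,\rho\}$, and write $N=N(n,\rho,\Lambda)$.*

*(a) If $\rho>1$, then $N\ge\frac14e^{(n-3)/(8\rho^2)}$.*

*(b) If $1<\rho<\frac{25}{24}$, then $N\ge\frac14(24(\rho-1))^{-(n-4)/2}$.*

*(c) If $\rho\le1$, then $N=\infty$.*

*(d) If $\rho>1$, then $N\ge(n-1)\ln(\Lambda/(12\rho n))/\ln(6\rho)$.*

*The bounds (a) and (b) hold even for reaching accuracy $\frac12$ on instances where a $\delta$-tolerant sequence of length two reaches accuracy $\frac1{2n}$.*

**Proof.** Parts (a) and (b) share a construction in which one coordinate stays unsafe until the learner finds a hidden direction.

Let $m=n-3$, choose $\sigma$ with $2\rho-1<\sigma\le3\rho$, and set

$$\gamma:=\frac1{8\sigma n},\qquad \theta_0:=\frac{2\rho}{\sigma+1}\in(0,1).$$

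Let $Q\subset\mathbb R^m$ be a symmetric polytope with $\gamma B_\infty\subseteq Q\subseteq B_\infty$. Let $V\subset B_\infty$ be a finite symmetric set with $\max_{u\in Q}v^\top u=1$ for all $v\in V$. Both are specified below. The state is $x=(s,u,w,z)$, and

$$S=[-1,1]\times Q\times[-1,1]\times[-\gamma,1].$$

The polytope $U_0$ consists of the maps

$$Ax=\big(\gamma(\sigma a^\top u-\theta s),\ \ 0,\ \ \beta w,\ \ \gamma(\theta_0-\theta)w\big)$$

with $\theta\in[0,1]$, $a\in(1-\theta)\operatorname{conv}V$, and $|\beta|\le\frac12$. We may take $L=1$, and $R\le n$, so $LR/\gamma\le\Lambda$. Only the lower bound on the last coordinate can be violated. Thus $x\in S$ is safe exactly when $(\theta_0-\theta)w\ge0$ for every consistent $\theta$.

For $v\in V$, the true system is

$$f_v(x)=\big(\gamma H(\sigma v^\top u),\ 0,\ 0,\ \gamma\theta_0w\big).$$

Here $H$ is the odd continuous function that vanishes on $[0,1]$, is affine on $[1,\sigma]$, and has $H(\sigma)=\sigma+1$. Since $|H(t)-t|\le1$ on $[-\sigma,\sigma]$, the map $f_v$ has the form (1) with $(\theta,a,\beta)=(0,v,0)$.

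*A short tolerant sequence.* First measure at $(1,u,0,0)$, where $u\in Q$ satisfies $v^\top u=1$. The first output is $\gamma(\sigma+1)$, while a matrix with parameter $\theta$ predicts at most $\gamma(\sigma(1-\theta)-\theta)$. The difference is at least $\gamma+\gamma\theta(\sigma+1)$, so every member of $U_1^\delta$ has $\theta\le\theta_0$.

The point $(0,0,1,0)$ is now safe, and measuring it gives $|\beta|\le\gamma+\delta$ on $U_2^\delta$. For $A\in U_2^\delta$, each coordinate of $Ax-f_v(x)$ is then at most $(2\sigma+1)\gamma$ in absolute value on $S$. The accuracy is at most $(2\sigma+2)\gamma\le\frac1{2n}$. A learner that ignores safety reaches this accuracy with the second measurement alone.

*An arbitrary safe learner.* Call a measurement a *hit* if $|v^\top u|>1/\sigma$. Before the first hit, all measurements have $w=0$ and all outputs are zero. This follows by induction: such data are consistent with both $(\theta,a,\beta)=(0,0,0)$ and $(1,0,\frac12)$, and these two matrices force $w=0$ at the next safe point. The second matrix also keeps the error above $\frac12$.

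Draw $v$ uniformly from $V$ and fix the learner's random seed. The points that the learner chooses while it sees only zeros do not depend on $v$. By the union bound, it succeeds within $N$ measurements with probability at most $Np$, where

$$p:=\max_{u\in Q}\ \Pr_v\big[\,|v^\top u|>1/\sigma\,\big].$$

Hence $N\ge1/(2p)$.

(a) Take $\sigma=2\rho$, $Q=[-1,1]^m$, and $V=\{\pm\frac1m\}^m$. Hoeffding's inequality gives $p\le2e^{-m/(8\rho^2)}$. Here $S$ is a box and $U_0$ has a description of polynomial size.

(b) Take $\sigma=3\rho-2$ and $\tau:=\sqrt{24(\rho-1)}<1$. Let $V$ be a maximal symmetric subset of the Euclidean unit sphere with pairwise distances at least $\tau$, and let $Q=\operatorname{conv}V$.

By maximality, every unit vector is within $\tau$ of $V$. Hence $Q$ contains the Euclidean ball of radius $1-\tau^2/2\ge\frac12$, which contains $\gamma B_\infty$. Projecting the sphere onto $\mathbb R^{m-1}$ and comparing volumes gives $|V|\ge\tau^{-(m-1)}$.

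If $u\in Q$ and $v^\top u>1/\sigma$, then $\|u-v\|_2^2<2(\sigma-1)=\tau^2/4$. For each $u$, at most one $v\in V$ has this property. Thus $p\le2/|V|$.

(c) A $\delta$-complete learner is also complete for every larger tolerance, so $N$ is nonincreasing in $\rho$. The instances in (b) have $LR/\gamma\le25n^2$, and the bound in (b) tends to infinity as $\rho\downarrow1$.

(d) Let $m=n-1$, $\gamma=2n/\Lambda$, and $\mu=4\rho+2$, so that $\mu\gamma=2(\gamma+\delta)$. The state is $(s,u)\in\mathbb R\times\mathbb R^m$, and

$$S=\{(s,u)\mid|s|\le(\mu+1)\gamma,\ \|u\|_\infty\le1\}.$$

Let $Ax=(a^\top u,0)$ with $a\in[-1,1]^m$, and let $f_\star=0$. Then $L=2$ and $R\le n$, so $LR/\gamma\le\Lambda$. A point of $S$ is safe exactly when $|a^\top u|\le\mu\gamma$ for all consistent $a$.

A tolerant sequence can begin by measuring the vertices of $tB_\infty$ for a small $t>0$, with $s=0$. This gives $\|a\|_1\le(\gamma+\delta)/t$, which certifies $\min\{2t,1\}B_\infty$. By repeating this step, it reaches $\|a\|_1\le\gamma+\delta$. A $\delta$-complete learner must reach the same bound.

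For a safe learner, let $G_k:=\operatorname{conv}(\gamma B_1\cup\{\pm u_1,\dots,\pm u_k\})$. The consistent vectors $a$ form $\gamma$ times the polar of $G_k$, so safety requires $u_{k+1}\in\mu G_k$. Let $\Delta_k$ be the largest absolute determinant of $m$ vectors in $G_k$. Then $\Delta_0=\gamma^m$.

The maximum $\Delta_{k+1}$ is attained at vertices of $G_{k+1}$, and at most one of them is $\pm u_{k+1}$. Therefore $\Delta_{k+1}\le\mu\Delta_k$. When the learner succeeds, $\mu G_N$ contains the coordinate vectors, so $\Delta_N\ge\mu^{-m}$. It follows that

$$N\ge m\,\frac{\ln(1/(\mu\gamma))}{\ln\mu},$$

and $\mu\le6\rho$ gives the claim. ∎

**Remark 12.** Two gaps remain. The exponents in Corollary 9(2) and Theorem 11(a) differ by a factor of order $\ln\rho$. Also, outside the assumptions of Theorem 10(b), we reach $\rho$ of order $\sqrt n$ with few measurements, but only $\rho=2n$ with polynomially many conic programs.
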